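# A SHORT PROOF OF THE EXCESS RISK BOUND FOR MULTICLASS CLASSIFICATION OF DISCRETE DIFFUSION PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denis, Dion and Martinez bounded the excess risk of empirical risk minimization for discretely observed diffusion paths whose drift depends on one of $K$ labels. We give a short proof of their theorem. After multiplication by a factor common to all labels, the discretized likelihoods form a sub-probability density, and the classifier maximizes this density. The excess risk is then controlled by a single log-likelihood ratio, taken at the true label. No posterior probability has to be computed or approximated. The argument also improves the term $K(\sqrt\Delta+\varepsilon)$ of the theorem to $\sqrt\Delta+\sqrt K\,\varepsilon$.

**Keywords:** Multiclass classification, diffusion paths, likelihood ratio, empirical risk minimization.

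**AMS Subject Classification:** 62M05, 62H30.

## 1. Introduction

Consider a diffusion $X$ on $[0,T]$ whose drift is selected by a random label $Y\in\{1,\dots,K\}$. From $N$ labelled paths, recorded with time step $\Delta$, one wants to predict the label of a new path. The benchmark is the Bayes classifier, which knows the drifts and sees the whole path. The *excess risk* of a classifier is the amount by which its error probability exceeds this benchmark.

### 1.1. Motivation and state of the art

Cadre (2013) studied empirical risk minimization for two classes and continuous observations. Denis, Dion & Martinez (2020), cited below as DDM, treated $K$ classes and discrete observations. Their main general result (DDM, Theorem 3.3) states that minimizing the empirical risk over an $\varepsilon$-net $\mathcal B_\varepsilon$ of drifts gives an expected excess risk of at most

$$
C\left(\sqrt{\frac{\log \operatorname{Card}\mathcal B_\varepsilon}{N}}+K\big(\sqrt\Delta+\varepsilon\big)\right). \tag{1.1}
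$$

The first term is standard. The work lies in bounding the excess risk of the discrete classifier built from a slightly wrong drift. DDM express the posterior probabilities as a softmax of $K$ log-likelihoods, prove an identity for the excess risk, and use the Lipschitz property of the softmax. Two further lemmas control every log-likelihood along the paths of every class, one for the time step and one for the change of drift.

Denis *et al.* (2024, Theorem 3.2) follow this route when the diffusion coefficient and the class weights are also unknown. Zhao *et al.* (2026) start from the same softmax representation and obtain a multidimensional bound with a factor $K^2$. Faster rates under margin or separation conditions, which we do not consider, are studied by Denis & Ella-Mintsa (2025) and Meng & Reiß (2026).

### 1.2. Main contribution

We prove (1.1) by comparing joint densities of $(X,Y)$ instead of posterior probabilities. The obstacle is that the discretized likelihoods need not integrate to one on path space when the diffusion coefficient varies. However, a classifier is unchanged when all its likelihoods are multiplied by the same positive function of the path, and an explicit such factor brings their total mass to at most one. It then suffices to bound the log-likelihood error *at the true label*. There the drift terms complete a square, and one application of Itô's isometry handles the time step and the change of drift together.

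This removes the posterior formula, the excess risk identity, the softmax estimate and the two separate perturbation lemmas. No stochastic integral attached to a wrong label is estimated, which is also why the dependence on $K$ improves.

The general ideas we borrow are classical. The control of excess risk by an $L^1$ distance between densities can be found in Devroye & Györfi (1985, Chapter 10). The reduction to a positive part is Scheffé's argument, and the passage to the log-likelihood ratio goes back to Pinsker (1964). Girsanov comparisons with a frozen drift are familiar when the diffusion coefficient is constant (see *e.g.* Dalalyan, 2017). The last step is the usual maximal inequality for a finite class (see *e.g.* Boucheron *et al.*, 2013, Chapter 2). What we add is the sub-probability density (5.3), through which these tools apply to the classifier of DDM.

### 1.3. Plan of the paper

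Section 2 fixes the model and Section 3 states the results. Section 4 comments on them, and Section 5 contains the proofs.

## 2. General framework

### 2.1. Model and assumptions

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$, and let $\mathcal B$ be a set of vectors $b=(b_1,\dots,b_K)$ of real functions. The label $Y$ has known law $(p_i)_{i\in\mathcal Y}$ and is independent of a standard Brownian motion $W$. For an unknown $b^*\in\mathcal B$ and a known $\sigma$, the path solves

$$
dX_t=b_Y^*(X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad 0\le t\le T. \tag{2.1}
$$

The following assumption of DDM is in force throughout.

**Assumption 2.1.** *There are positive constants $\sigma_0,\sigma_1,L_0$ such that $\sigma_0\le\sigma\le\sigma_1$, and such that $\sigma$ and all components of all $b\in\mathcal B$ are $L_0$-Lipschitz.*

Put $A=\max_i|b_i^*(x_0)|$. The letter $C$ denotes constants that depend only on $T,\sigma_0,\sigma_1,L_0$ and $A$. DDM also assume the Novikov condition, which gives

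$$
V:=\max_{i\in\mathcal Y}\mathbb E\exp\left(\frac12\int_0^T\frac{b_i^{*2}}{\sigma^2}(X_t)\,dt\right)<\infty. \tag{2.2}
$$

We do not need it. When it holds, $A$ is bounded in terms of $T,\sigma_1,L_0,V$ (Remark 5.2), so our constants depend on no more than theirs.

### 2.2. Classification rule

A classifier is a measurable map $g:C([0,T])\to\mathcal Y$, and its risk is $R(g)=\mathbb P(g(X)\ne Y)$. We write $g^*$ for a Bayes classifier, that is, a minimizer of $R$.

## 3. Classification procedure

### 3.1. Discrete observations classifiers

Let $\Delta=T/n$. To $b\in\mathcal B$, DDM associate the scores

$$
\overline F_b^{\,i}=\sum_{k=0}^{n-1}\left(\frac{b_i}{\sigma^2}(X_{k\Delta})\,\big(X_{(k+1)\Delta}-X_{k\Delta}\big)-\frac\Delta2\,\frac{b_i^2}{\sigma^2}(X_{k\Delta})\right)
$$

and the classifier

$$
\overline g_b(X)\in\operatorname*{argmax}_{i\in\mathcal Y}\ p_i\exp\big(\overline F_b^{\,i}\big).
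$$

We have dropped their softmax denominator, which does not affect the maximizer. Ties are broken by any fixed rule.

The drift error is measured by their norm and by a second quantity involving only the true label:

$$
\|b-b^*\|_T^2=\max_{i\in\mathcal Y}\sup_{t\in[0,T]}\mathbb E\big[(b_i-b_i^*)^2(X_t)\big],\qquad
d_n(b)^2=\frac1n\sum_{k=0}^{n-1}\mathbb E\big[(b_Y-b_Y^*)^2(X_{k\Delta})\big].
$$

**Proposition 3.1.** *If $b\in\mathcal B$ and $\|b-b^*\|_T\le1$, then*

$$
R(\overline g_b)-R(g^*)\le C\big(\sqrt\Delta+d_n(b)\big). \tag{3.1}
$$

*Consequently, for every $b\in\mathcal B$,*

$$
R(\overline g_b)-R(g^*)\le C\big(\sqrt\Delta+\sqrt K\,\|b-b^*\|_T\big). \tag{3.2}
$$

This contains Proposition 3.1 of DDM. By bounded convergence, it gives the consistency of the plug-in rule $\overline g_{\widehat b}$ whenever $\Delta\to0$ and the $\mathcal B$-valued estimator $\widehat b$ satisfies $\|\widehat b-b^*\|_T\to0$ in probability.

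### 3.2. Empirical risk minimization

Let $(X^{(j)},Y^{(j)})_{1\le j\le N}$ be independent copies of $(X,Y)$, observed on the grid, and let $\widehat{\mathbf E}$ denote expectation over this sample. Let $\mathcal B_\varepsilon\subseteq\mathcal B$ be a finite $\varepsilon$-net of $\mathcal B$ for $\|\cdot\|_T$. Set

$$
\widehat R(\overline g_b)=\frac1N\sum_{j=1}^N\mathbf 1_{\{\overline g_b(X^{(j)})\ne Y^{(j)}\}},\qquad
\widehat b^\varepsilon\in\operatorname*{argmin}_{b\in\mathcal B_\varepsilon}\widehat R(\overline g_b).
$$

**Theorem 3.2.** *For all $N,n\ge1$ and $\varepsilon>0$,*

$$
\widehat{\mathbf E}\big[R(\overline g_{\widehat b^\varepsilon})-R(g^*)\big]\le\sqrt{\frac{\log\operatorname{Card}\mathcal B_\varepsilon}{2N}}+C\big(\sqrt\Delta+\sqrt K\,\varepsilon\big).
$$

*In particular, the bound (1.1) holds.*

For example, suppose that $\log\operatorname{Card}\mathcal B_\varepsilon\le cK\varepsilon^{-s}$ for some $c,s>0$, as in Corollary 3.4 of DDM. Taking $\varepsilon\propto N^{-1/(2+s)}$ and $\Delta=O(N^{-2/(2+s)})$ gives the rate $\sqrt K\,N^{-1/(2+s)}$, in place of their $K N^{-1/(2+s)}$.

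## 4. Discussion

In (3.1), each drift is tested only on paths of its own class, which are the paths from which it would be estimated. The bounds of Denis *et al.* (2024) and Zhao *et al.* (2026) test each drift under the mixture law, and those papers need a separate argument to pass from one error to the other. In the present model, (3.1) makes that step unnecessary.

The proof uses nothing about the candidate $b$ beyond a linear growth bound, and uses this only to estimate the correction $\kappa$ in (5.3). When $\sigma$ is constant, $\kappa$ vanishes, so (3.1) holds for every vector $b$ of Borel functions.

We do not revisit the parametric estimators and convex surrogates in Section 4 of DDM, nor do we treat an unknown $\sigma$.

## 5. Proofs

### 5.1. Technical results

Let $\mu$ be the law on $C([0,T])$ of the solution of (2.1) with zero drift. For a progressively measurable functional $h$ of the path, bounded along each path, write

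$$
\Lambda(h)=\int_0^Th_t\,dX_t-\frac12\int_0^Th_t^2\,\sigma^2(X_t)\,dt .
$$

We use three textbook facts.

**(F1)** *Girsanov's formula.* Under Assumption 2.1, the law of the solution with drift $b_i^*$ is equivalent to $\mu$, with density $e^{\Lambda(h^{*i})}$, where $h_t^{*i}=(b_i^*/\sigma^2)(X_t)$ (Liptser & Shiryaev, 2001, Theorem 7.19). The integrability hypothesis of that theorem holds because $\int_0^T(b_i^*/\sigma)^2(X_t)\,dt$ is finite on every continuous path. Since the laws are equivalent, stochastic integrals against $X$ agree under all of them.

**(F2)** For every $h$ as above, $\int e^{\Lambda(h)}d\mu\le1$. Indeed, under $\mu$, the variable $e^{\Lambda(h)}$ is the terminal value of a positive local martingale started at $1$, and such a process is a supermartingale.

**(F3)** For $m\in\{4,8\}$ and $s,t\in[0,T]$, we have $\mathbb E|X_t-X_s|^m\le C|t-s|^{m/2}$. This is the moment bound for equations with coefficients of linear growth (Karatzas & Shreve, 1991, Problem 5.3.15), applied to $X-x_0$ given $Y$.

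The only lemma we need is elementary. Let $\nu$ be the product of $\mu$ and the counting measure on $\mathcal Y$.

**Lemma 5.1.** *Let $f$ be the density of $(X,Y)$ with respect to $\nu$. Let $\ell$ be a measurable real function such that $q=fe^{-\ell}$ satisfies $\int q\,d\nu\le1$. If a classifier $g$ satisfies $g(x)\in\operatorname{argmax}_i q(x,i)$ for $\mu$-almost every $x$, then*

$$
R(g)-R(g^*)\le2\,\mathbb E|\ell(X,Y)|.
$$

*Proof.* Since $q(x,g(x))\ge q(x,g^*(x))$,

$$
\begin{aligned}
R(g)-R(g^*)&=\int\big[f(x,g^*(x))-f(x,g(x))\big]\,\mu(dx)\\
&\le\int\big[(f-q)(x,g^*(x))+(q-f)(x,g(x))\big]\,\mu(dx)\\
&\le\int(f-q)_+\,d\nu+\int(q-f)_+\,d\nu .
\end{aligned}
$$

The second integral is at most the first, because $\int q\,d\nu\le\int f\,d\nu$. The first equals $\mathbb E\big(1-e^{-\ell(X,Y)}\big)_+$, and $1-e^{-\ell}\le\ell$. ∎

### 5.2. Proofs of Section 3

#### 5.2.1. Proof of Proposition 3.1

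Write $\overline X_t=X_{k\Delta}$ for $k\Delta\le t<(k+1)\Delta$, and put $h_t^i=(b_i/\sigma^2)(\overline X_t)$.

*Step 1: a sub-probability density.* By the definition of the scores,

$$
\overline F_b^{\,i}=\int_0^Th_t^i\,dX_t-\frac12\int_0^T(h_t^i)^2\sigma^2(\overline X_t)\,dt=\Lambda(h^i)+r_i, \tag{5.1}
$$

where

$$
r_i=\frac12\int_0^T(h_t^i)^2\big(\sigma^2(X_t)-\sigma^2(\overline X_t)\big)\,dt. \tag{5.2}
$$

Define

$$
q(X,i)=p_i\exp\big(\overline F_b^{\,i}-\kappa\big),\qquad\kappa=\max_{j\in\mathcal Y}|r_j|. \tag{5.3}
$$

As $\kappa$ does not depend on $i$, the label $\overline g_b(X)$ maximizes $q(X,\cdot)$. As $q(X,i)\le p_ie^{\Lambda(h^i)}$, fact (F2) gives $\int q\,d\nu\le1$.

*Step 2: the log-likelihood ratio at the true label.* By (F1), the density of $(X,Y)$ is $f(X,i)=p_ie^{\Lambda(h^{*i})}$. Hence $q=fe^{-\ell}$, with

$$
\ell(X,i)=\Lambda(h^{*i})-\Lambda(h^i)+\kappa-r_i.
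$$

Take $i=Y$ and substitute $dX_t=h_t^{*Y}\sigma^2(X_t)\,dt+\sigma(X_t)\,dW_t$. With $u_t=\sigma(X_t)(h_t^{*Y}-h_t^Y)$, this gives

$$
\ell(X,Y)=\int_0^Tu_t\,dW_t+\frac12\int_0^Tu_t^2\,dt+\kappa-r_Y .
$$

Let $\rho^2=\mathbb E\int_0^Tu_t^2\,dt$. By Lemma 5.1 and Itô's isometry, in the filtration generated by $Y$ and $W$, the excess risk is at most $2\rho+\rho^2+4\,\mathbb E\kappa$. It is also at most $1$, so

$$
R(\overline g_b)-R(g^*)\le3\rho+4\,\mathbb E\kappa. \tag{5.4}
$$

*Step 3: bounds on $\rho$ and $\kappa$.* Suppose $\|b-b^*\|_T\le1$. Taking $t=0$ in this norm gives $|b_i(x_0)|\le A+1$. Thus $|b_i(x)|$ and $|b_i^*(x)|$ are at most $C(1+|x-x_0|)$ for every $i$. Put

$$
D_t=\big(1+|\overline X_t-x_0|\big)^2\,|X_t-\overline X_t|.
$$

The Cauchy–Schwarz inequality and (F3) give $\mathbb ED_t^2\le C\Delta$.

The functions $\sigma^2$ and $\sigma^{-2}$ are bounded and Lipschitz, and $b_i^*$ is Lipschitz. In particular, $|(b_i^*/\sigma^2)(X_t)-(b_i^*/\sigma^2)(\overline X_t)|\le CD_t$. The definition of $u_t$ and (5.2) therefore give

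$$
|u_t|\le C\big(D_t+|(b_Y-b_Y^*)(\overline X_t)|\big),\qquad\kappa\le C\int_0^TD_t\,dt .
$$

Hence $\rho\le C(\sqrt\Delta+d_n(b))$ and $\mathbb E\kappa\le C\sqrt\Delta$, and (5.4) proves (3.1).

Finally, $(b_Y-b_Y^*)^2\le\sum_i(b_i-b_i^*)^2$ implies $d_n(b)\le\sqrt K\,\|b-b^*\|_T$. This proves (3.2) when $\|b-b^*\|_T\le1$. Otherwise (3.2) is trivial with $C\ge1$. ∎

#### 5.2.2. Proof of Theorem 3.2

Choose $b^\circ\in\mathcal B_\varepsilon$ with $\|b^\circ-b^*\|_T\le\varepsilon$, and set $Z_b=R(\overline g_b)-\widehat R(\overline g_b)$. Since $\widehat b^\varepsilon$ minimizes the empirical risk,

$$
R(\overline g_{\widehat b^\varepsilon})-R(\overline g_{b^\circ})\le\max_{b\in\mathcal B_\varepsilon}Z_b-Z_{b^\circ},\qquad\text{and}\qquad\widehat{\mathbf E}Z_{b^\circ}=0.
$$

Hoeffding's lemma states that a centered variable $\xi$ with values in an interval of length $1$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/8}$. Each $Z_b$ is an average of $N$ independent such variables. By Jensen's inequality, for every $\lambda>0$,

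$$
\widehat{\mathbf E}\max_{b\in\mathcal B_\varepsilon}Z_b\le\frac1\lambda\log\sum_{b\in\mathcal B_\varepsilon}\widehat{\mathbf E}e^{\lambda Z_b}\le\frac{\log\operatorname{Card}\mathcal B_\varepsilon}{\lambda}+\frac\lambda{8N}.
$$

The infimum over $\lambda$ is $\sqrt{\log(\operatorname{Card}\mathcal B_\varepsilon)/(2N)}$. Adding (3.2) for $b^\circ$ completes the proof. ∎

**Remark 5.2 (the constant $A$).** In the proof of their Lemma 7.5, DDM take $|b_i^*(x)|\le L_0(1+|x|)$ to be part of Assumption 2.1, which bounds $A$ at once. Without that convention, (2.2) bounds $A$ as follows.

Let $\tau=\min(T,1/(3L_0))$ and $M=\sup_{t\le\tau}\mathbb E|X_t-x_0|$, which is finite by (F3). Equation (2.1) gives $M\le(A+L_0M)\tau+\sigma_1\sqrt\tau$, so that

$$
L_0M\le \tfrac12A+\tfrac32L_0\sigma_1\sqrt\tau.
$$

For an index $i$ attaining $A$ and any $t\le\tau$, we have $A\le\mathbb E|b_i^*(X_t)|+L_0M$. Jensen's inequality in (2.2) gives $\mathbb E\int_0^Tb_i^{*2}(X_t)\,dt\le2\sigma_1^2\log V$. Averaging over $t\in[0,\tau]$ and applying the Cauchy–Schwarz inequality, we obtain

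$$
A\le2\sigma_1\sqrt{\frac{2\log V}{\tau}}+3L_0\sigma_1\sqrt\tau .
$$
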